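\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\supp}{supp}

\title{Loss of Sparsity in the Duality-based Discretization of\\
Sparse PDE-constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorized ABCD method for elliptic control problems with $L^1$-cost
solves a piecewise linear discretization of the dual problem. We ask whether
the resulting control is sparse, and show that it is not. On all sufficiently
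fine generic triangulations of a convex polygon, and for almost every desired
state with a nonzero optimal control, the discrete control is nonzero at
\emph{every} interior node, however small the true support is. The same holds
on generic perturbations of the Kuhn mesh of a cube. On the uniform mesh of a
square, the spurious part of the support has area bounded away from zero. On
every fine mesh the discrete control changes sign, even if the exact control
is nonnegative. The spurious values can be of order $h$ at the free boundary
and decay geometrically away from it. One local averaging step restores exact
sparsity.

\medskip\noindent\textbf{Keywords} PDE-constrained optimization $\cdot$
Sparsity $\cdot$ Duality approach $\cdot$ Mass matrix $\cdot$ Discrete unique
continuation
\end{abstract}

\section{Introduction}\label{sec:1}

In PDE-constrained optimization, a nonsmooth cost is often chosen because it
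gives the optimal control a particular structure. A discretization should then
be judged by whether it retains this structure, as well as by its error in
norm. We examine this point for the problem
\begin{equation}\label{P}
\left\{\begin{aligned}
&\min_{(y,u)\in H^1_0(\Omega)\times L^2(\Omega)}\
 \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1(\Omega)}\\
&\qquad\text{s.t.}\qquad Ly=u+y_r,\qquad a\le u\le b\ \text{ a.e. in }\Omega.
\end{aligned}\right.\tag{P}
\end{equation}
Here $\alpha,\beta>0$, $a<0<b$ and $y_d,y_r\in L^2(\Omega)$. We write
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2(\Omega)$. The $L^1$-term makes the optimal control $u^*$ vanish on part
of the domain, and the support of $u^*$ indicates where actuators should be
placed \cite{Stadler}. The domain and the operator are as follows.

\begin{assumption}\label{as:L}
$\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron
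with boundary $\Gamma$, and $Ly=-\operatorname{div}(\mathsf A\nabla y)+c_0y$,
where $\mathsf A$ is symmetric, Lipschitz continuous and uniformly positive
definite, and $0\le c_0\in L^\infty(\Omega)$.
\end{assumption}

Let us recall how the $L^1$-term has been discretized. The $L^1$-norm of a
piecewise linear function is not separable in its nodal values $\mathbf u$.
Wachsmuth and Wachsmuth \cite{WaWa} and Casas, Herzog and Wachsmuth \cite{CHW}
therefore use the quadrature $\|W_h\mathbf u\|_1$, where $W_h$ is the lumped
mass matrix. To avoid the quadrature error, Song, Chen and Yu \cite{SCY}
discretize the dual of \eqref{P} and solve it by a majorized accelerated block
coordinate descent (mABCD) method. Song, Sun and Toh \cite{SST} study the
behavior of this method under mesh refinement. It is shown in \cite{SCY2} that
discretizing the dual amounts to replacing the $L^1$-norm by
$\|M_h\mathbf u\|_1$, where $M_h$ is the consistent mass matrix, and that the
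discrete control $u_h$ satisfies $\|u_h-u^*\|=O(h)$. That paper argues for the
dual scheme over the quadrature on grounds of accuracy.

The support of $u_h$ does not seem to have been examined, and it is the
subject of this paper: \emph{is the control computed by the duality-based
approach sparse?} Our main result, Theorem~\ref{th:main}, gives a negative
answer. Apart from exceptional desired states, as soon as $u^*\neq0$ and $h$
is small, $u_h$ has no zero nodal value at all on generic planar meshes and on
generic perturbations of the Kuhn mesh. For the two usual structured meshes in
the plane no perturbation is needed. On the criss-cross mesh the support fills
the domain, and on the uniform three-direction mesh it exceeds the true
support by a fixed area. By contrast, the quadrature scheme is exactly sparse
(Corollary~\ref{cor:sparse}). We also bound the spurious values from above
(Corollary~\ref{cor:sparse}) and from below (Theorem~\ref{th:under}), and show
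how to remove them.

The penalty makes $M_h\mathbf u$ sparse, so the question leads to the zeros of
$M_h^{-1}$. An irreducible matrix with independent entries generically has a
full inverse; see \cite{Gilbert}. This does not apply here, because the
entries of $M_h$ are dependent polynomials in the node coordinates. The
checkerboard sign argument for tridiagonal matrices is not available in
general either, because the graph of the mesh contains triangles. For planar
meshes we use instead the area rigidity of triangulated spheres, proved by
Bulavka, Nevo and Peled \cite{BNP} through Whiteley's vertex splitting. For
the uniform mesh we adapt the polynomial and covering argument that Buhovsky,
Logunov, Malinnikova and Sodin \cite{BLMS} devised for discrete harmonic
functions.

Section~\ref{sec:2} recalls the dual problem and its discretization.
Section~\ref{sec:3} proves convergence in the maximum norm, which is needed to
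separate the box constraints from the $L^1$-term. Section~\ref{sec:4} studies
the inverse of the mass matrix. The loss of sparsity is proved in
Section~\ref{sec:5}, and Section~\ref{sec:6} lists what remains open.

\section{Duality-based discretization}\label{sec:2}

\subsection{Dual of problem (\ref{P})}

Let $\delta_C$ be the indicator function of a set $C$, $\delta_C^*$ its
conjugate, and $\Pi_C$ the projection onto $C$. Intervals are understood as
pointwise or componentwise constraints. Up to a constant, the dual of
\eqref{P} is \cite{SCY,SST}
\begin{equation}\label{D}
\min_{\lambda,p,\mu}\ \frac12\|Lp-y_d\|^2+\frac1{2\alpha}\|p-\lambda-\mu\|^2
+\langle p,y_r\rangle+\delta_{[-\beta,\beta]}(\lambda)+\delta^*_{[a,b]}(\mu).
\tag{D}
\end{equation}
With $S=L^{-1}$, its solution is related to $u^*$ by
\begin{equation}\label{eq:opt}
p^*=S\big(y_d-S(u^*+y_r)\big),\qquad \lambda^*=\Pi_{[-\beta,\beta]}p^*,\qquad
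u^*=\Pi_{[a,b]}\frac{p^*-\lambda^*}{\alpha}
=\frac{p^*-\lambda^*-\mu^*}{\alpha}.
\end{equation}
The operator $S$ is bounded from $L^2(\Omega)$ into
$H^2(\Omega)\cap H^1_0(\Omega)$ \cite{Grisvard}. Hence $p^*$, $\lambda^*$ and
$u^*$ belong to $C^{0,1/2}(\bar\Omega)$ and vanish on $\Gamma$. The support of
$u^*$ lies in the compact subset $\{|p^*|\ge\beta\}$ of $\Omega$.

\subsection{Piecewise linear finite elements}

\begin{assumption}\label{as:mesh}
$(\mathcal T_h)$ is a sequence of conforming, shape regular and quasi-uniform
simplicial meshes of $\Omega$, whose largest element diameters $h\le1$ tend to
zero.
\end{assumption}

Both assumptions are in force throughout. Let $\I$ index the interior nodes
$x_i$, let $\phi_i$ be their nodal basis functions, and let $Y_h$ be the span
of these. A function $v_h\in Y_h$ has coefficient vector $\mathbf v=(v_i)$.
The edges of the mesh make $\I$ a graph, with distance $d(i,j)$. We write $K$,
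$M$ and $W=\operatorname{diag}(w_i)$, $w_i=\int_\Omega\phi_i$, for the
stiffness, mass and lumped mass matrices. Thus $M_{ij}>0$ if $d(i,j)\le1$, and
$M_{ij}=0$ otherwise. For any matrix, a subscript $J\subset\I$ denotes the
principal submatrix on $J$. By \cite{Wathen},
\begin{equation}\label{eq:wathen}
M\preceq W\preceq\gamma M,\qquad\gamma=n+2.
\end{equation}
Let $S_h$ be the Galerkin approximation of $S$. The standard $L^2$-error,
interpolation and inverse estimates \cite{Ciarlet} give
\begin{equation}\label{eq:fe}
\|(S-S_h)f\|_\infty\le Ch^{1/2}\|f\|.
\end{equation}
Constants $C$ may depend on the data, but not on $h$.

Let $\mathbf y_d,\mathbf y_r$ represent the $L^2$-projections of $y_d,y_r$
onto $Y_h$. The problem solved by the mABCD method in \cite{SCY,SST} is, up to
a constant,
\begin{equation}\label{Dh}
\begin{aligned}
\min_{\bm\lambda,\mathbf p,\bm\mu}\ \Phi_h:={}&
\frac12\|K\mathbf p-M\mathbf y_d\|_{M^{-1}}^2
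+\frac1{2\alpha}\|\mathbf p-\bm\lambda-\bm\mu\|_M^2+\mathbf y_r^TM\mathbf p\\
&+\delta_{[-\beta,\beta]}(\bm\lambda)+\delta^*_{[a,b]}(M\bm\mu),
\end{aligned}\tag{$\mathrm D_h$}
\end{equation}
and the discrete control is $\mathbf u=(\mathbf p-\bm\lambda-\bm\mu)/\alpha$.
The optimality conditions read
\begin{equation}\label{eq:opth}
p_h=S_h\big(y_d-S_h(u_h+y_r)\big),\qquad
M\mathbf u\in\partial\delta_{[-\beta,\beta]}(\bm\lambda),\qquad
M\bm\mu\in\partial\delta_{[a,b]}(\mathbf u).
\end{equation}
They are also the optimality conditions of the strongly convex problem
\cite{SCY2}
\begin{equation}\label{Ph}
\min_{v_h\in Y_h}\ \frac12\|S_h(v_h+y_r)-y_d\|^2+\frac\alpha2\|v_h\|^2
+\beta\|M\mathbf v\|_1+\delta_{[a,b]}(\mathbf v).\tag{$\mathrm P_h$}
\end{equation}
Hence \eqref{Dh} is solvable, and $u_h$ and $p_h$ are unique. We put
\[
\Sigma=\{i\in\I:(M\mathbf u)_i\neq0\},\qquad
\mathcal A=\{i\in\I:u_i\in\{a,b\}\}.
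\]

\section{Convergence in the maximum norm}\label{sec:3}

We begin with the Chebyshev argument of Demko, Moss and Smith \cite{DMS}. Let
$\rho=(\sqrt\gamma-1)/(\sqrt\gamma+1)$, so that $\rho=1/3$ for $n=2$ and
$\rho<0.39$ for $n=3$.

\begin{lemma}\label{lem:decay}
We have $\|M_J^{-1}W_J\|_{\ell^\infty\to\ell^\infty}\le C$ for all
$J\subset\I$. Moreover, for every vector $\mathbf v$ and every integer
$m\ge0$,
\begin{equation}\label{eq:tail}
\sum_{i:\ d(i,\supp M\mathbf v)\ge m}w_iv_i^2\le4\rho^{2m}\|\mathbf v\|_W^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:wathen}, $H=W_J^{-1/2}M_JW_J^{-1/2}$ has its spectrum in
$[1/\gamma,1]$. The scaled Chebyshev polynomial $r_m(t)=1-ts_m(t)$ of degree
$m$ satisfies $|r_m|\le2\rho^m$ on this interval, and $s_m(H)_{ij}=0$ if
$d(i,j)\ge m$. Since $H^{-1}=s_m(H)+H^{-1}r_m(H)$, we get
$|(H^{-1})_{ij}|\le2\gamma\rho^{d(i,j)}$. The $w_i$ are comparable, and at
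most $C(m+1)^n$ nodes have distance $m$ from a given node. This proves the
first claim. For the second, take $J=\I$ and use
$W^{1/2}\mathbf v=s_m(H)W^{-1/2}M\mathbf v+r_m(H)W^{1/2}\mathbf v$.
\end{proof}

Let $\varphi:\R\to(-\infty,\infty]$ be a polyhedral convex function that is
minimal at $0$, and let $\prox_\varphi$ be its proximal map. For
$g\in L^2(\Omega)$ define
\[
\prox^h_\varphi g=\arg\min_{v_h\in Y_h}\ \frac12\|v_h-g\|^2
+\sum_{i\in\I}w_i\varphi(v_i).
\]
If $\varphi=\delta_{[c,c']}$, we denote this map by $\Pi^h_{[c,c']}$. Maximum
norm estimates for box-constrained piecewise linear controls in the plane go
back to \cite{MR}. We need the following version.

\begin{lemma}\label{lem:prox}
If $f\in C^{0,1/2}(\bar\Omega)$ vanishes on $\Gamma$ and
$g\in L^\infty(\Omega)$, then
\[
\|\prox^h_\varphi g-\prox_\varphi f\|_\infty
\le C\big(\|g-f\|_\infty+h^{1/2}\|f\|_{C^{0,1/2}}\big).
\]
\end{lemma}

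\begin{proof}
The function $v_h=\prox^h_\varphi g$ is characterized by
\begin{equation}\label{eq:proxopt}
\langle g-v_h,\phi_i\rangle\in w_i\,\partial\varphi(v_i),\qquad i\in\I.
\end{equation}
Let $g$ run along a segment $g_0+tg_1$. For each $i$, record the breakpoint or
the open linearity interval of $\varphi$ that contains $v_i$, and let $J$ be
the set of nodes of the second kind. There are finitely many such records. For
each of them, \eqref{eq:proxopt} determines $\mathbf v$ as an affine function
of $t$, with slope $M_J^{-1}(\langle g_1,\phi_i\rangle)_{i\in J}$ on $J$ and
slope zero elsewhere. By Lemma~\ref{lem:decay} the slope is at most
$C\|g_1\|_\infty$. Since $\mathbf v$ is continuous in $t$, it is piecewise
affine with these slopes. Thus $\prox_\varphi^h$ is Lipschitz continuous in
$L^\infty(\Omega)$, uniformly in $h$.

Now let $v_h$ and $r_h$ be the nodal interpolants of $\prox_\varphi f$ and
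$f-\prox_\varphi f$. Both functions vanish on $\Gamma$, and their H\"older
seminorms are at most that of $f$. Since $r_i\in\partial\varphi(v_i)$,
\eqref{eq:proxopt} gives $v_h=\prox^h_\varphi(v_h+\tilde r_h)$ with
$\tilde{\mathbf r}=M^{-1}W\mathbf r$. Furthermore,
\[
\tilde{\mathbf r}-\mathbf r=M^{-1}W\mathbf z,\qquad
z_i=\frac1{w_i}\int_\Omega(r_i-r_h)\phi_i,\qquad
|z_i|\le h^{1/2}\|f\|_{C^{0,1/2}}.
\]
By Lemma~\ref{lem:decay}, both $\|v_h+\tilde r_h-f\|_\infty$ and
$\|v_h-\prox_\varphi f\|_\infty$ are at most $Ch^{1/2}\|f\|_{C^{0,1/2}}$. The
Lipschitz bound completes the proof.
\end{proof}

The two nonsmooth terms of \eqref{Ph} are separable in different bases. On
fine meshes their joint proximal map is nevertheless the composition of the
individual ones, a property studied in general in \cite{Yu}. This yields the
next result.

\begin{proposition}\label{pr:conv}
For all sufficiently small $h$, \eqref{Dh} has a solution with
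\begin{equation}\label{eq:conv}
\|p_h-p^*\|_\infty+\|\lambda_h-\lambda^*\|_\infty+\|u_h-u^*\|_\infty
\le Ch^{1/2}.
\end{equation}
Moreover, $\Sigma$ contains $\mathcal A$ and all neighbors of $\mathcal A$,
and
\begin{equation}\label{eq:Sigma}
\{i:|u^*(x_i)|>Ch^{1/2}\}\subset\Sigma\subset
\{i:|p^*(x_i)|\ge\beta-Ch^{1/2}\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $R_hq$ minimize $\frac\alpha2\|v_h\|^2-\langle q,v_h\rangle
+\beta\|M\mathbf v\|_1+\delta_{[a,b]}(\mathbf v)$ over $Y_h$. By
\eqref{eq:opth}, $u_h=R_hp_h$.

\emph{Step 1.} Suppose that $\|q-p^*\|_\infty=O(h^{1/2})$. Let $q_h$ be the
$L^2$-projection of $q$ onto $Y_h$, and put
\[
\lambda_h=\Pi^h_{[-\beta,\beta]}q,\qquad
v_h=\Pi^h_{[a,b]}\frac{q-\lambda_h}\alpha,\qquad
\mu_h=q_h-\lambda_h-\alpha v_h.
\]
Two applications of Lemma~\ref{lem:prox}, together with \eqref{eq:opt}, give
$\|\lambda_h-\lambda^*\|_\infty+\|v_h-u^*\|_\infty=O(h^{1/2})$. If $v_j=b$ and
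$h$ is small, it follows that $v_h>0$ within distance $2h$ of $x_j$. Hence
\begin{equation}\label{eq:sep}
v_j=b,\ \ d(i,j)\le1\quad\Longrightarrow\quad(M\mathbf v)_i>0,
\end{equation}
and likewise $(M\mathbf v)_i<0$ if $v_j=a$. By construction,
$M\bm\mu\in\partial\delta_{[a,b]}(\mathbf v)$ and
$\alpha M\mathbf v+M\bm\mu\in\partial\delta_{[-\beta,\beta]}(\bm\lambda)$.
We claim that $(M\mathbf v)_i\in\partial\delta_{[-\beta,\beta]}(\lambda_i)$
for all $i$. This is clear if $(M\bm\mu)_i=0$. If $(M\bm\mu)_i>0$, then
$v_i=b$, so $(M\mathbf v)_i>0$ by \eqref{eq:sep}, and consequently
$\lambda_i=\beta$. The case $(M\bm\mu)_i<0$ is symmetric. We have verified the
optimality conditions for $v_h=R_hq$.

\emph{Step 2.} Write $p_h[v]=S_h(y_d-S_h(v+y_r))$. By \eqref{eq:fe},
\begin{equation}\label{eq:pv}
\|p_h[v]-p^*\|_\infty\le C\big(h^{1/2}+\|v-u^*\|\big).
\end{equation}
Let $v_h=R_hp^*$. Adding the variational inequalities for $u_h$ and $v_h$, we
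obtain
\[
\alpha\|u_h-v_h\|^2\le\langle p_h-p^*,u_h-v_h\rangle
=\langle p_h[v_h]-p^*,u_h-v_h\rangle-\|S_h(u_h-v_h)\|^2.
\]
Step 1 with $q=p^*$ and \eqref{eq:pv} give $\|u_h-u^*\|=O(h^{1/2})$. Then
\eqref{eq:pv} gives $\|p_h-p^*\|_\infty=O(h^{1/2})$, so Step 1 applies with
$q=p_h$. This proves \eqref{eq:conv} and the statement about $\mathcal A$.
Finally, $(M\mathbf u)_i/w_i$ is a weighted mean of $u_h$ near $x_i$, and
$|\lambda_i|=\beta$ on $\Sigma$. These two facts give \eqref{eq:Sigma}.
\end{proof}

We record what sparsity does survive. Let $\hat u_h$ be the averaged control
with coefficients $W^{-1}M\mathbf u$, that is, the weighted Cl\'ement
interpolant of $u_h$ (cf.\ \cite{Carstensen}). The same moments $M\mathbf u$
are the weights of the nodal Dirac measures used in \cite{CCK}. For
comparison, let $\tilde u_h$ solve the quadrature scheme, which is \eqref{Ph}
with $\|W\mathbf v\|_1$ in place of $\|M\mathbf v\|_1$.

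\begin{corollary}\label{cor:sparse}
The controls $\hat u_h$ and $\tilde u_h$ take values in $[a,b]$ and converge
uniformly to $u^*$. Let $Z$ be a compact subset of
$\{x\in\bar\Omega:|p^*(x)|<\beta\}$. Then there is $c>0$ such that, for all
sufficiently small $h$,
\[
\hat u_h=\tilde u_h=0\quad\text{and}\quad|u_h|\le\rho^{c/h}\qquad\text{on }Z.
\]
\end{corollary}

\begin{proof}
The nodal values of $\hat u_h$ are local means of $u_h$ and vanish outside
$\Sigma$. By \eqref{eq:Sigma}, the nodes of $\Sigma$ eventually keep a fixed
positive distance from $Z$. This proves the claims on $\hat u_h$, and
\eqref{eq:tail} gives the bound on $u_h$.

For the quadrature scheme, the role of $R_hq$ is played by
$\prox^h_\varphi(q/\alpha)$ with
$\varphi=\frac\beta\alpha|\cdot|+\delta_{[a,b]}$. Step 2 above, with
Lemma~\ref{lem:prox} in place of Step 1, shows that $\tilde u_h\to u^*$ and
$\tilde p_h:=p_h[\tilde u_h]\to p^*$ uniformly. If $\tilde u_i\ne0$, then
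$|\langle\tilde p_h-\alpha\tilde u_h,\phi_i\rangle|\ge\beta w_i$ by
\eqref{eq:proxopt}. This is impossible near $Z$ when $h$ is small.
\end{proof}

\section{Inverse of the mass matrix}\label{sec:4}

The nodes of $\mathcal A$ will act as Dirichlet nodes, so we have to treat all
principal submatrices $M_J$. For a fixed combinatorial type of mesh, the
cofactors of $M_J$ are polynomials in the node coordinates. We will show that
they are not identically zero by degenerating the mesh, using the following
fact.

\begin{lemma}\label{lem:block}
Let $G,G'$ be matrices indexed by a disjoint union $U\cup U'$. Suppose that
$G$ vanishes outside $U\times U$, and that $G_U$ and $G'_{U'}$ are invertible.
Then $G+\epsilon G'$ is invertible for small $\epsilon>0$, and
\[
\big((G+\epsilon G')^{-1}\big)_U\to G_U^{-1},\qquad
\epsilon\big((G+\epsilon G')^{-1}\big)_{U'}\to(G'_{U'})^{-1}
\qquad(\epsilon\to0).
\]
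\end{lemma}

\begin{proof}
Multiply the rows and columns in $U'$ by $\epsilon^{-1/2}$. The resulting
matrix tends to $\operatorname{diag}(G_U,G'_{U'})$.
\end{proof}

\subsection{Generic triangulations of a polygon}

Let $n=2$. We call a mesh \emph{admissible} if the triangles without boundary
vertices form a triangulated disc that contains all interior nodes and all
edges between them, and if no five nodes meet all triangles of this disc. The
first condition only concerns the way the mesh is attached to $\Gamma$. The
second is automatic for small $h$.

\begin{proposition}\label{pr:2d}
Fix the combinatorial type and the boundary nodes of an admissible mesh. For
all positions of the interior nodes outside the zero set of a nonzero
polynomial, we have $(M_J^{-1})_{ij}\ne0$ whenever $J\subset\I$ and $i,j$ are
joined by a path in $J$.
\end{proposition}

\begin{proof}
There are finitely many triples $(J,i,j)$, so we fix one, with $i\ne j$. For a
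triangle $T$, let $E_T$ be the matrix indexed by $J$ that equals
$I+\mathbf 1\mathbf 1^T$ on the vertices of $T$ in $J$ and is zero elsewhere.
For real weights $A=(A_T)$ put $E(A)=\sum_TA_TE_T$, and let $F(A)$ be the
$(i,j)$ cofactor of $E(A)$. Then $12M_J=E(A(X))$, where $A(X)$ lists the
signed areas of the triangles when the interior nodes have positions $X$.
Suppose, for a contradiction, that $F(A(X))=0$ for all $X$.

\emph{Step 1: passing to free weights.} Identify all boundary nodes to a
single vertex. The triangles with at least two interior vertices then form a
triangulated sphere $\mathcal S$, namely the disc together with the cone over
its boundary. As $t\to\infty$, $t^{-2}A_T(tX)$ tends to the signed area of $T$
with the boundary nodes placed at the origin. This limit is zero for
$T\notin\mathcal S$. From now on all weights outside $\mathcal S$ are zero. By
homogeneity and translation invariance, $F$ vanishes on the signed areas of
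every placement of the vertices of $\mathcal S$ in the plane.

If $\mathcal S$ has $\nu$ vertices, it has $2\nu-4$ triangles, and their
signed areas add up to zero. By \cite[Corollary 1.3]{BNP}, for every
triangulated $2$-sphere the Jacobian of the map from planar placements to
signed areas has generic rank $2\nu-5$. The image therefore contains a
relatively open subset of the hyperplane $\sum_{T\in\mathcal S}A_T=0$. Hence
$F$ vanishes on this whole hyperplane. We now construct a point of the
hyperplane at which $F\neq0$.

\emph{Step 2: a chain of triangles.} Choose a shortest sequence
$T_1,\dots,T_m$ in $\mathcal S$ such that the sets $J_r$ of vertices of $T_r$
in $J$ satisfy $i\in J_1$, $j\in J_m$ and $J_r\cap J_{r+1}\neq\emptyset$. By
minimality, $J_r\cap J_s=\emptyset$ for $|r-s|\ge2$, the node $i$ lies only in
$J_1$, and $j$ lies only in $J_m$.

If $m\le2$, the chain has at most five vertices in $J$. Give its triangles
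weight $1$, and give weight $-m$ to a triangle of $\mathcal S$ that avoids
these vertices. If $m\ge3$, put
\[
A_{T_1}=1,\qquad A_{T_2}=\dots=A_{T_{m-1}}=\eta,\qquad A_{T_m}=-1-(m-2)\eta,
\]
with $\eta>0$ small. All other weights are zero, so $\sum_TA_T=0$. Let $U$ be
the set of nodes in $J$ that belong to a triangle of nonzero weight. Then
$E(A)_U$ is invertible. For $m\le2$ it is a direct sum of definite blocks. For
$m\ge3$, apply Lemma~\ref{lem:block} to the splitting of $U$ into
$J_1\cup J_m$ and the rest.

Let $\mathbf g=E(A)_U^{-1}\mathbf e_j$. We claim that $g_i\neq0$. Interchanging
two nodes of $J_r\cap J_{r+1}$ preserves $E(A)$ and $\mathbf e_j$, so
$\mathbf g$ is constant on $J_r\cap J_{r+1}$. With $s_r=\sum_{k\in J_r}g_k$,
the equation at a node $k\ne j$ of the chain is
\begin{equation}\label{eq:chain}
\sum_{r:\ k\in J_r}A_{T_r}(g_k+s_r)=0.
\end{equation}
Suppose that $g_i=0$. Then $s_1=0$. Assume inductively that $s_r=0$ and that
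$\mathbf g$ vanishes on $J_{r-1}$, where $J_0=\emptyset$. By \eqref{eq:chain},
$g_k=0$ at every node $k\ne j$ that lies only in $J_r$. If $r<m$, the
remaining nodes of $J_r$ form $J_r\cap J_{r+1}$. They carry a common value,
which is zero because $s_r=0$. Equation \eqref{eq:chain} at one of them then
gives $s_{r+1}=0$. If $r=m$, the only remaining node is $j$, and $g_j=s_m=0$.
Thus $\mathbf g$ vanishes on the chain, which contradicts the equation at $j$.

\emph{Step 3: the other nodes.} Put $A'_T=1$ for
$T\in\mathcal S\setminus\{T_1\}$, and choose $A'_{T_1}$ so that
$\sum_TA'_T=0$. The matrix $E(A')_{J\setminus U}$ is positive definite. By
Lemma~\ref{lem:block}, the $(i,j)$ entry of $E(A+\epsilon A')^{-1}$ tends to
$g_i\ne0$. Hence $F(A+\epsilon A')\ne0$ for small $\epsilon>0$, contrary to
Step 1.
\end{proof}

\subsection{Generic Kuhn meshes of a cube}

In three dimensions there are typically more element volumes than node
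coordinates, so Step 1 has no analogue. We use a different degeneration. The
Kuhn mesh of $(0,1)^3$ has the nodes $k/N$, $k\in\{0,\dots,N\}^3$. Its
tetrahedra are spanned by the monotone lattice paths from $k$ to
$k+e_1+e_2+e_3$. By a \emph{perturbed Kuhn mesh} we mean a mesh of the same
combinatorial type in which each boundary node stays on its faces of the cube.

Consider interior indices $i,j$ with
\begin{equation}\label{eq:pair}
|i_3-j_3|\ge3,\qquad 2\le j_3\le N-2.
\end{equation}
Let $\mathcal P(i,j)$ be the lattice path from $i$ to $j$ that runs parallel
to $e_1$, then to $e_3$, and then to $e_2$. We omit a corner if its two
neighbors on the path are adjacent. Then only consecutive nodes of
$\mathcal P(i,j)$ are adjacent.

\begin{proposition}\label{pr:3d}
For all perturbed Kuhn meshes outside the zero set of a nonzero polynomial in
the free node coordinates, the following holds. If $i,j$ satisfy
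\eqref{eq:pair}, and $J\subset\I$ contains the part of $\mathcal P(i,j)$ from
$i$ to a node $j'$, then $(M_J^{-1})_{ij'}\ne0$.
\end{proposition}

\begin{proof}
Fix $i,j,j',J$ and write $\mathcal P=\mathcal P(i,j)$. It suffices to find one
placement of the nodes for which the entry is nonzero. We move the nodes in
the vertical direction $e_3$ only. Every tetrahedron has exactly one vertical
edge $e$, and its volume is $\ell_e/(6N^2)$, where $\ell_e$ is the length of
$e$. Hence $M=\sum_e\ell_eM^e$ with fixed matrices $M^e$. For $e=[v,v+e_3]$,
the matrix $M^e$ is positive definite on the interior nodes of
\[
\Lambda(v)=(v-Q)\cup(v+e_3+Q),\qquad Q=\{0,e_1,e_2,e_1+e_2\},
\]
and it is zero elsewhere.

We claim that each interior node $k\notin\mathcal P$ lies in a set $\Lambda(v)$
disjoint from $\mathcal P$. The sets that contain $k$ occupy only the heights
$k_3-1,k_3,k_3+1$. By \eqref{eq:pair}, these heights miss $i_3$ or $j_3$.
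Suppose that they miss $j_3$; in the other case, exchange the roles of the
first two coordinates and of $i$ and $j$. At these heights $\mathcal P$ lies
in the plane with second coordinate $i_2$, and it meets each line parallel to
$e_1$ in an interval. Hence $k$ belongs to a pair $\{k',k'+e_1\}$ disjoint
from $\mathcal P$. The set $\Lambda(k'+e_1+e_2)$ consists of this pair and of
nodes with second coordinate larger than $k_2$. The set $\Lambda(k'-e_2-e_3)$
consists of this pair and of nodes with second coordinate smaller than $k_2$.
The first set avoids $\mathcal P$ if $k_2\ge i_2$, and the second does if
$k_2\le i_2$. This proves the claim.

Give length $\epsilon$ to each vertical edge whose set $\Lambda(v)$ meets
$\mathcal P$. By \eqref{eq:pair}, every vertical grid line has at least one
other edge, namely its top or its bottom edge. Divide the remaining length of
the line equally among these other edges. Then $M_J=G+\epsilon G'$. By the
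claim, $G$ is positive definite on $J\setminus\mathcal P$, and it is zero
elsewhere. The matrix $G'_{J\cap\mathcal P}=(\sum_eM^e)_{J\cap\mathcal P}$ is
positive definite and tridiagonal, with positive entries between consecutive
nodes of $\mathcal P$. Up to sign, its $(i,j')$ cofactor is the product of
these entries from $i$ to $j'$ and a principal minor, so it is nonzero. Now
apply the second limit in Lemma~\ref{lem:block}.
\end{proof}

We call a mesh \emph{generic} if the conclusion of Proposition~\ref{pr:2d} or
\ref{pr:3d} holds for it. An arbitrarily small random perturbation of the free
coordinates, drawn from a density, makes an admissible mesh or a Kuhn mesh
generic with probability one.

\subsection{Two structured meshes in the plane}

A \emph{criss-cross mesh} of a rectangle is obtained by cutting each cell of a
tensor grid along both diagonals.

\begin{proposition}\label{pr:cc}
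On every criss-cross mesh, $(M_J^{-1})_{ij}\ne0$ whenever $i,j$ are cell
corners joined by a path in $J\subset\I$.
\end{proposition}

\begin{proof}
In units of $|R|/48$, a cell $R$ contributes $8$ to the diagonal entry of its
center, $2$ between the center and a corner, $1$ between adjacent corners, and
$0$ between opposite corners. Eliminating the center changes the last two
numbers to $1/2$ and $-1/2$. Eliminate all centers in $J$, and change the
signs of the corner unknowns in a checkerboard pattern. The resulting Schur
complement is positive definite with nonpositive off-diagonal entries, and
$i,j$ lie in the same irreducible block. The inverse of such a block has only
positive entries.
\end{proof}

The \emph{uniform mesh} of $(0,1)^2$ has the nodes $k/N$ and edges in the
directions $e_1$, $e_2$ and $e_1+e_2$. On this mesh the equation
$(M\mathbf v)_k=0$ reads
\begin{equation}\label{eq:stencil}
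6v(k)+\sum_{k'\sim k}v(k')=0.
\end{equation}
Let $B(k,r)$ be the ball of radius $r$ for the graph distance of this lattice.
It is a hexagon with $3r^2+3r+1$ nodes. The next proof follows the strategy of
\cite{BLMS}.

\begin{proposition}\label{pr:ucp}
There is an absolute constant $c>0$ with the following property. If
\eqref{eq:stencil} holds for all $k\in B(k_0,3R)$ and $v(k_0)\neq0$, then $v$
is nonzero at no fewer than $cR^2$ nodes of $B(k_0,3R)$.
\end{proposition}

\begin{proof}
For $k\in B(k_0,R)$, let $r=r(k)\le R$ be the distance from $k$ to $\supp v$.
We first show that
\begin{equation}\label{eq:count}
\#\big(B(k,2r)\cap\supp v\big)\ge\max\{1,\lfloor r^2/4\rfloor\}.
\end{equation}
We may assume that $r\ge3$ and $k=0$. Suppose that $v$ vanishes on the boundary
of $B(0,r)$, except possibly at the six corners. Then \eqref{eq:stencil} at
the corners of $B(0,r-1)$ shows that it vanishes there too, which contradicts
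the definition of $r$. After a symmetry of the lattice, we therefore have
$v(s,r)\ne0$ for some $1\le s\le r-1$. For $f_m(s)=(-1)^sv(s,r+m)$, equation
\eqref{eq:stencil} becomes
\[
f_{m+1}(s+1)-f_{m+1}(s)=6f_m(s)-f_m(s+1)-f_m(s-1)+f_{m-1}(s)-f_{m-1}(s-1).
\]
Since $f_{-1}$ and $f_{-2}$ vanish for $0\le s\le r-1$, the function $f_0$ is a
nonzero constant for $1\le s\le r-1$. By induction, $f_m$ agrees for
$m+1\le s\le r-1$ with a polynomial of degree exactly $m$. Indeed, for
$m+2\le s\le r-2$ the right-hand side is then a polynomial of degree $m$,
whose leading coefficient is four times that of $f_m$. Hence $f_m$ has at
least $r-1-2m$ nonzero values in its range. Summing over $0\le m<(r-1)/2$
gives \eqref{eq:count}.

Select disjoint balls $B(k,2r(k))$ greedily, in order of decreasing radius.
The corresponding balls $B(k,4r(k))$ cover $B(k_0,R)$. The size of each of
them is at most an absolute constant times the right-hand side of
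\eqref{eq:count}. Summation proves the claim.
\end{proof}

\section{Loss of sparsity}\label{sec:5}

It remains to exclude cancellations between different columns of $M_J^{-1}$.
We do this by varying $y_d$, with all other data fixed.

\begin{lemma}\label{lem:target}
For each mesh there is a finite union $\mathcal E_h$ of closed affine
hyperplanes in $L^2(\Omega)$ with the following property. Let
$y_d\notin\mathcal E_h$, suppose that $\mathcal A\subset\Sigma$, and put
$J=\I\setminus\mathcal A$. If $i\in J$ and $(M_J^{-1})_{ij}\ne0$ for some
$j\in J\cap\Sigma$, then $u_i\ne0$.
\end{lemma}

\begin{proof}
Up to a constant, the smooth part of \eqref{Ph} is
$\frac12\mathbf v^TG\mathbf v-\mathbf c^T\mathbf v$. Here $G$ is positive
definite and independent of $y_d$, and
$c_k=\langle S_h(y_d-S_hy_r),\phi_k\rangle$. The map $y_d\mapsto\mathbf c$ is
affine, continuous and surjective.

The \emph{pattern} $\pi$ of $\mathbf u$ consists of the sign vector $\bm\sigma$
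of $M\mathbf u$ and the sets $\{k:u_k=a\}$ and $\{k:u_k=b\}$. It determines
the affine space $\mathbf u+V$, where
\[
V=\{\mathbf v:\ v_k=0\text{ for }k\in\mathcal A,\quad
(M\mathbf v)_k=0\text{ for }k\notin\Sigma\}.
\]
Near $\mathbf u$ in this space, the objective of \eqref{Ph} equals the strictly
convex quadratic
$\frac12\mathbf v^TG\mathbf v-\mathbf c^T\mathbf v+\beta\bm\sigma^TM\mathbf v$,
up to a constant. Hence $\mathbf u$ is the minimizer
$\mathbf u^\pi(\mathbf c)$ of this quadratic over the affine space. For fixed
$\pi$, the map $\mathbf u^\pi$ is affine, and
$\mathbf u^\pi(\mathbf c+G\mathbf v)=\mathbf u^\pi(\mathbf c)+\mathbf v$ for
$\mathbf v\in V$.

Since $\I\setminus\Sigma\subset J\setminus\{j\}$, the vector
$M_J^{-1}\mathbf e_j$, extended by zero, belongs to $V$. Its $i$th entry is
nonzero. Thus $y_d\mapsto u_i^\pi$ is a nonconstant continuous affine
functional. Let $\mathcal E_h$ be the union of the zero sets of all nonconstant
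functionals $u^\pi_i$. There are finitely many of them.
\end{proof}

Let $\mathcal E$ be the union of the sets $\mathcal E_h$ over the sequence of
meshes. As a countable union of closed hyperplanes, it is meagre in
$L^2(\Omega)$, and it is a null set for every nondegenerate Gaussian measure.
We can now state the main result.

\begin{theorem}\label{th:main}
Let $y_d\notin\mathcal E$ and $u^*\neq0$. Then the following statements hold
for all sufficiently small $h$.
\begin{enumerate}[\rm(i)]
\item If $\mathcal T_h$ is a generic admissible mesh of a polygon, or a generic
perturbed Kuhn mesh of the cube, then
\[
u_h(x_i)\ne0\qquad\text{at every interior node }x_i.
\]
\item If $\mathcal T_h$ is a criss-cross mesh, then $u_h$ is nonzero at every
interior cell corner.
\item If $\mathcal T_h$ is the uniform mesh of the square, then
$|\supp u_h\setminus\supp u^*|\ge c\,d_*^2$. Here $c>0$ is an absolute
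constant, and $d_*>0$ is the distance from $\{|p^*|\ge\beta\}$ to $\Gamma$.
\item On every mesh, $u_h$ takes both positive and negative values.
\end{enumerate}
In cases {\rm(i)} and {\rm(ii)}, $|\supp u_h|\to|\Omega|$ as $h\to0$.
\end{theorem}

\begin{proof}
Let $h$ be small and put $J=\I\setminus\mathcal A$. By
Proposition~\ref{pr:conv}, we have $\mathcal A\subset\Sigma$, and $\Sigma$
contains all nodes in some fixed ball. We first note that
\begin{equation}\label{eq:onSigma}
u_j\ne0\qquad\text{for all }j\in\Sigma.
\end{equation}
This is clear for $j\in\mathcal A$. Otherwise it follows from
Lemma~\ref{lem:target}, since $(M_J^{-1})_{jj}>0$.

(i), (ii). Let $i\notin\Sigma$. Take a path in $\I$ from $i$ to a node
$j\in\Sigma$, and let $j'$ be its first node in $\Sigma$. The nodes before
$j'$ are not in $\mathcal A$. Neither is $j'$, because it has a neighbor
outside $\Sigma$. So the path from $i$ to $j'$ lies in $J$. By
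Lemma~\ref{lem:target}, it suffices to choose the path so that
$(M_J^{-1})_{ij'}\ne0$.

On a generic admissible mesh, any path will do, by Proposition~\ref{pr:2d}. On
a perturbed Kuhn mesh, the fixed ball contains a number of nodes of order
$N^3$, whereas \eqref{eq:pair} excludes at most $7N^2$ nodes $j$. We can
therefore take the path $\mathcal P(i,j)$ and apply Proposition~\ref{pr:3d}. On
a criss-cross mesh, with $i$ a cell corner, take a path along grid lines and
apply Proposition~\ref{pr:cc}. In all three cases $\supp u_h$ contains every
element that does not touch $\Gamma$.

(iii). Write $\sigma(k)=k_1+k_2$, let $j$ maximize $\sigma$ on $\Sigma$, and
put $R=\lfloor d_*N/60\rfloor$. By \eqref{eq:Sigma}, the node $j/N$ has
distance at least $d_*/2$ from $\Gamma$ when $h$ is small. Thus $B(j,20R)$
consists of interior nodes.

Suppose that $k\in B(j,16R)$, $u_k\ne0$ and $\sigma(k)\ge\sigma(j)$. Then
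$k+e_1+e_2\notin\Sigma$, so \eqref{eq:stencil} holds there. This equation must
involve a second nonzero value, at a node $k'\ne k$. We have $d(k,k')\le2$ and
$\sigma(k')\ge\sigma(k)+1$. By \eqref{eq:onSigma} we can start this process at
$j$. After $8R$ steps we reach a node $k_0\in B(j,16R)$ with $u_{k_0}\neq0$ and
$\sigma(k_0)\ge\sigma(j)+8R$. On $B(k_0,3R)$ we have $\sigma\ge\sigma(j)+2R$,
so this ball avoids $\Sigma$. By Proposition~\ref{pr:ucp}, it contains at
least $cR^2$ nodes at which $u_h\ne0$.

The first inclusion in \eqref{eq:Sigma} gives
$\liminf\sigma(j)/N\ge\max\{x_1+x_2:x\in\supp u^*\}$, while $2R/N\to d_*/30$.
For small $h$, the triangles around the nodes just found are therefore
disjoint from $\supp u^*$. Their total area is at least an absolute constant
times $R^2/N^2$.

(iv). Join a point where $u^*\ne0$ to a point of $\Omega$ where $|p^*|<\beta$
by a segment. For small $h$, the elements that meet this segment have only
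interior vertices. By \eqref{eq:Sigma}, there are adjacent nodes $j\in\Sigma$
and $i\in\I\setminus\Sigma$. Then $\int_\Omega u_h\phi_i=0$, and $u_j\neq0$ by
\eqref{eq:onSigma}. So $u_h$ changes sign on $\supp\phi_i$.
\end{proof}

\begin{remark}
The theorem covers nonnegative controls with arbitrarily small support. Take
$0\le p^*\in C_c^\infty(\Omega)$ supported in a small ball, with
$\max p^*>\beta$, and define $u^*$ and $y_d$ by \eqref{eq:opt}. The map
$y_d\mapsto p^*$ is continuous from $L^2(\Omega)$ to $C(\bar\Omega)$. Hence all
nearby desired states also have a nonzero, nonnegative optimal control
supported in that ball.
\end{remark}

\begin{remark}
The conclusions pass to the iterates of any convergent solver. For
$\mathbf u^k=(\mathbf p^k-\bm\lambda^k-\bm\mu^k)/\alpha$, convexity gives
$\Phi_h(\bm\lambda^k,\mathbf p^k,\bm\mu^k)-\min\Phi_h
\ge\frac\alpha2\|\mathbf u^k-\mathbf u\|_M^2$. In case (i), the controls
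produced by the mABCD method therefore have no zero entry from some iteration
on.
\end{remark}

By Corollary~\ref{cor:sparse}, the spurious values are exponentially small at
a fixed distance from $\{|p^*|\ge\beta\}$. Near the free boundary they are much
larger, and here no exceptional set of desired states is needed.

\begin{theorem}\label{th:under}
Let $L=-\Delta$, let $y_d\in L^q(\Omega)$ with $2<q<\infty$, and use the
uniform meshes of the square. Suppose that $p^*(x_0)=\beta$ and that
$\nabla p^*(x_0)\cdot e\ne0$ for the six vectors
$e=\pm e_1,\pm e_2,\pm(e_1+e_2)$. Let $\theta$ be the largest of these six
numbers. Then $u^*\ge0$ near $x_0$, but for every neighborhood $U$ of $x_0$
and all large $N$,
\[
\inf_Uu_h\le-\frac{\theta}{60\,\alpha N}.
\]
\end{theorem}

\begin{proof}
On the square, $S$ maps $L^q$ into $W^{2,q}\subset C^1(\bar\Omega)$
\cite{Grisvard}. The function $p_h$ is the Ritz projection of
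$S(y_d-S_h(u_h+y_r))$, which tends to $p^*$ in $W^{2,q}$. The Ritz projection
is stable in $W^{1,\infty}$ on quasi-uniform meshes of a convex polygon
\cite{RS}. Hence $p_h\to p^*$ in $W^{1,\infty}$.

Take the solution from Proposition~\ref{pr:conv}. Near $x_0$ we have
$0\le u^*\le b/2$ by \eqref{eq:opt}. The vector $M\bm\mu$ is supported in
$\mathcal A$, which keeps a fixed distance from $x_0$. So $\mu_h=o(1/N)$ near
$x_0$, by \eqref{eq:tail}.

Three of the six numbers are positive, and $\theta$ is the sum of the other
two. Thus one of them lies in $(0,\theta/2]$. Along its direction, the
increments of $p_h$ near $x_0$ lie in $(0,0.6\,\theta/N)$. Follow a grid line
in this direction that passes within distance $h$ of $x_0$. It contains a node
$i$ with $x_i\to x_0$ and
\[
-0.7\,\theta/N\le p_i-\beta\le-0.1\,\theta/N.
\]
Its neighbor $k$ in the direction belonging to $\theta$ satisfies
$p_k-\beta\ge0.2\,\theta/N$.

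If $i\in\Sigma$, then $\lambda_i=\beta$ by \eqref{eq:opth} and
\eqref{eq:conv}, so $\alpha u_i\le-0.1\,\theta/N+o(1/N)$. If $i\notin\Sigma$,
we use $\lambda_k\le\beta$ to get $\alpha u_k\ge0.2\,\theta/N-o(1/N)$. In
\eqref{eq:stencil} at $i$, the values other than $u_k$ have total weight $11$.
One of them is therefore at most $-u_k/11$. The claim follows in both cases.
\end{proof}

\section{Concluding remarks}\label{sec:6}

The duality-based discretization makes the moments $M_h\mathbf u$ sparse, but
not the control itself. On generic planar meshes and generic Kuhn meshes, the
control has as many nonzero coefficients as there are unknowns. Its support
should therefore not be used to place actuators. The averaged control
$W_h^{-1}M_h\mathbf u$ costs one sparse matrix-vector product, and it is
feasible, uniformly convergent and exactly sparse.

The assumption $a<0<b$ matters. If $a=0$ or $b=0$, then $\|M_h\mathbf u\|_1$ is
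linear on the feasible set, and the mechanism described here is absent. Two
questions remain open. We have not proved Theorem~\ref{th:main}(i) for
tetrahedral meshes of arbitrary combinatorial type, where we only have part
(iv). On the unperturbed uniform mesh of the square we obtain a spurious
support of fixed positive area, but we do not know whether every nodal value
is nonzero.

\end{document}
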